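# Phantom States in Efficient PAC-Learning of PDFA, if Noisy Parity Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro and Gavaldà (ICGI 2008) gave a PAC-learner for Probabilistic Deterministic Finite Automata (PDFA) that is not told the distinguishability μ of the target, and proposed dropping the bound on the number of states as well. One would hope that too small a sample can only make such a learner miss states. We show that, if noisy parity is hard, every polynomial learner of this kind must also invent them. Suppose its sample bound grows as $n^a$ in the number $n$ of states. Then for every ζ > 0 there are μ-distinguishable targets with $\mu^{-o(1)}$ states on which, at some sample size, it outputs at least $\mu^{-(2-\zeta)/a}$ states. The exponent $2/a$ is optimal for every rational $a\ge1$. For statistical query learners we show, with no assumption, that a target with $k$ states can force an output with $2^{\Omega(k)}$ states when high accuracy is requested. The lower bounds persist if the learner is given a sufficiently loose bound on the number of states.

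## 1 Introduction

### 1.1 Context

Kearns et al. [13] showed that PDFA cannot be PAC-learned in polynomial time if noisy parity is hard. Learning becomes possible when the polynomial may also depend on $1/\mu$, where μ is the least distance between the suffix distributions of two states. This was proved by Ron et al. [17] for acyclic automata, and by Clark and Thollard [10] for general ones with a bound $L$ on expected string length.

These algorithms take μ as input. Castro and Gavaldà [8] removed that input. Their algorithm works on whatever sample it is given, and its guarantee applies once the sample size exceeds a threshold depending on the unknown μ. The guarantee includes that the nodes of the learned graph stand for distinct states of the target. They also suggest that the bound $n$ on the number of states can be removed. Balle, Castro and Gavaldà [2, 3] later reduced the need for input parameters further; see [4] for recent work on streams.

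A user who does not know μ does not know on which side of the threshold the sample lies. It therefore matters what happens below it. For example, the algorithm of [8] finds 35 states in 40,000 web sessions and 54 states in 100,000. Could a better algorithm let us conclude from such an output that the source has at least roughly that many states? One-sided conclusions about complexity are often available in statistics when two-sided ones are not [11].

Known lower bounds do not answer this question. The automata of [13] look like the uniform distribution, so they show that a learner can be made to *miss* states. The query lower bound of [2] concerns the cost of reaching an accurate hypothesis. Hardness results for finding small DFA [9, 14] require the output to be consistent or accurate on the hard instance, whereas below its threshold our learner is free to return a single state. Paulson and Griffin [16] exhibit unnecessarily large outputs for one particular algorithm, CSSR.

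### 1.2 Our Results

We show that the answer is negative for all efficient algorithms, assuming that noisy parity has no polynomial-size circuits. We construct small PDFA whose samples cannot be efficiently told apart from those of a much larger PDFA. The large automaton is distinguishable, so a PAC-learner has to learn it. It also has no small approximation, so the learner's output is large. The learner then does the same on the small automaton.

The lower bounds use acyclic automata on two letters. They apply to learners that are not told μ and that receive no bound on the number of states, or a loose one. Some such condition is needed, since a learner that knows the true number of states can refuse to exceed it.

Our first bound is in terms of the size of the target. If noisy parity in dimension κ resists circuits of size $T$, a target with at most $3\kappa$ states forces an output with $T^{\Omega(1)}$ states, at requested accuracy $T^{-\Theta(1)}$ (Theorem 6). For statistical query learners the corresponding bound is $2^{\Omega(\kappa)}$, unconditionally (Theorem 7).

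Our main bound is in terms of μ, and holds at constant accuracy. A learner whose sample bound grows as $n^a$ outputs nearly $\mu^{-2/a}$ states on some μ-distinguishable target with $\mu^{-o(1)}$ states (Theorem 11). If noisy parity is $2^{\kappa^{\Omega(1)}}$-hard, that target has only $\operatorname{polylog}(1/\mu)$ states. A state-merging algorithm shows that the exponent $2/a$ cannot be increased (Theorem 13). Thus the worst-case exponent of overshooting can be lowered only by giving up sample efficiency.

The main construction rests on a fact that may be useful elsewhere: to an efficient observer, a small *deterministic* automaton can appear to toss coins that it does not reveal (Lemma 8).

## 2 Preliminaries

We use the notation of [8], with $\Sigma=\{0,1\}$. A PDFA $A$ has a transition function τ and probabilities $\gamma(q,\sigma)$ for $\sigma\in\Sigma\cup\{\xi\}$, where ξ ends the string. We call $\gamma(q,\xi)$ the *stopping probability* of $q$. We write $|A|$ for the number of states, $D^A_q$ for the distribution generated from $q$, and $D^A$ for the one generated from the initial state. For distributions on $\Sigma^\star$, let

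$$L_\infty(D,D')=\max_x|D(x)-D'(x)|,\qquad \mathrm{pref}L_\infty(D,D')=\max_x|D(x\Sigma^\star)-D'(x\Sigma^\star)|,$$

and let dist be the larger of the two. A PDFA is *μ-distinguishable* if the distributions of any two of its states are at dist at least μ. It is *strongly* μ-distinguishable if this holds already for $L_\infty$. Total variation distance, TV, is half the $L_1$ distance. The KL divergence is in nats, log is in base 2, and $h$ is the binary entropy function.

**Definition 1.** *A* μ-free learner of exponent $a\ge1$ *is a randomized algorithm that receives $N$ strings and parameters $n,L,\epsilon$, and outputs a PDFA $H$. It runs in time polynomial in the size of the data and in $n,L,1/\epsilon$. Moreover, there is a polynomial $p\ge1$ with the following property. Suppose the strings are drawn independently from a strongly μ-distinguishable PDFA $A$ with at most $n$ states and expected length at most $L$ from every state. If*

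$$N\ge n^a\,p(\log n,L,1/\mu,1/\epsilon),\tag{1}$$

*then $\mathrm{TV}(D^A,D^H)\le\epsilon$ with probability at least 9/10.*

By Pinsker's inequality, the guarantee stated in [8] implies one of this form. Learners that ignore some of $n,L,\epsilon$ are included. We call $n$ and $L$ *valid* for a target if they are upper bounds as above.

For $s\in\{0,1\}^\kappa$, an *$s$-example* is a pair $(x,\langle s,x\rangle\oplus e)$. Here $x$ is uniform in $\{0,1\}^\kappa$, the inner product is modulo 2, and $e$ is an independent bit equal to 1 with probability 1/4. A *null example* is uniform in $\{0,1\}^{\kappa+1}$. Throughout, $T=T(\kappa)\le2^\kappa$ is a function growing faster than every polynomial.

**Assumption LPN($T$).** *For all large κ, no randomized circuit of size at most $T$ distinguishes independent $s$-examples, for a uniformly chosen $s$, from independent null examples with advantage 1/10.*

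This is the usual decision form of the noisy parity assumption [6]. The best known algorithms take time $2^{O(\kappa/\log\kappa)}$ [7].

**Definition 2.** *A family $(A_s)_{s\in\{0,1\}^\kappa}$* imitates *a distribution $D$ with error η if there is a circuit, the* sampler, *with the following behavior. On null examples it outputs a string with distribution $D$. On $s$-examples its output is within TV distance η of $D^{A_s}$, for every $s$. The sampler may use coins of any fixed biases.*

## 3 Description of the Automata

### 3.1 Marking

Our automata begin with long runs of random bits. The following operation makes the positions in such a run distinguishable.

Suppose a PDFA has one *final* state, with stopping probability 1, and no other state stops. Suppose each non-final state has a *type* in $\{1,\dots,\ell\}$, where $\ell\ge2$, and types increase strictly along transitions. To *mark* the automaton, give each state of type $j$ stopping probability $j/\ell^3$, and multiply its other probabilities by $1-j/\ell^3$. Three facts are immediate.

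1. Strings have length at most ℓ. From any state, each string of the original automaton retains a fraction at least $1-1/\ell\ge1/2$ of its probability.
2. The empty string separates states of different types by at least $\ell^{-3}$. It also separates the final state from the others by that much.
3. Suppose that, in several automata, the type reached by a prefix is the same function of that prefix. Then marking applies the same random truncation to all of them, and so preserves imitation.

In both constructions below, the truncation adds only $\operatorname{poly}(\ell)$ gates to the sampler.

### 3.2 A Hidden Sign

Fix $d\ge1$, and write letters as $\pm1$ when convenient. Put $\lambda_j=2^{-j-2}$ for $1\le j\le d$, and $\lambda_{d+1}=1/4$. For a sign χ, let $P_\chi$ be the distribution of $d+1$ independent letters with

$$\Pr[y_j=y]=\frac{e^{\chi y\lambda_j}}{2\cosh\lambda_j}=\frac{1+\chi y\tanh\lambda_j}{2}.$$

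The small automaton $A_s$ emits a uniform $x\in\{0,1\}^\kappa$, computes $\chi=(-1)^{\langle s,x\rangle}$, and emits a string from $P_\chi$. It is the parity automaton of [13] with a longer tail, and needs two states per position.

The large automaton $B$ emits a uniform $x$ and then an independent string from $(P_++P_-)/2$. It consists of a path of κ states, a state for each $y\in\{\pm1\}^t$ with $0\le t\le d$, and the final state. By Bayes' rule, state $y$ emits $+1$ with probability

$$\pi(y)=\frac{1+\tanh\lambda_{t+1}\,\tanh z(y)}2,\qquad z(y)=\sum_{j\le t}y_j\lambda_j.\tag{2}$$

We mark both automata, taking positions as types, so that $\ell=\kappa+d+1$. Then $|A_s|\le2\ell+1$ and $|B|=\kappa+2^{d+1}$.

### 3.3 Private Coins

Fix an odd integer $r$. An *automaton with private coins* is like a PDFA, but may also have *coin states*. A coin state emits $r(\kappa+1)$ uniform bits. It then moves to its successor number $\theta\in\{0,1\}$, where θ is an independent fair coin that is not emitted.

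From such an automaton $P$ we obtain a true PDFA $P[s]$ by replacing each coin state with the following gadget. The gadget emits $x_1y_1\cdots x_ry_r$, where each $x_j$ is uniform in $\{0,1\}^\kappa$ and each $y_j$ is a bit. Write $z_j=y_j\oplus\langle s,x_j\rangle$, and let Δ be the number of ones minus the number of zeros among $z_1,\dots,z_{j-1}$. The bit $y_j$ is chosen so that $z_j=1$ with probability

$$\frac{1+3^{\Delta+1}}{4(1+3^\Delta)}.\tag{3}$$

The gadget exits to the successor given by the majority of $z_1,\dots,z_r$. It has to remember $j$, Δ, its position in $x_j$, and a partial parity. This takes $r(r+1)(\kappa+1)$ states.

### 3.4 A Hidden Index

Let $d\ge2$ be a power of two. The automaton $P$ works in three phases.

1. It chooses $i\in\{0,\dots,d-1\}$ through a binary tree of $d-1$ coin states. In doing so it emits $R=r(\kappa+1)\log d$ uniform bits.
2. It emits uniform *data bits* $w_0,w_1,\dots,w_{d-1}$. Each but the last is followed by a *flag bit*, equal to 1 with probability $1/d^2$. A flag 1 ends the phase early, and the data bits not yet emitted are then taken to be 0.
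3. It emits the $\log d$ bits of $i$, most significant first, then emits $w_i$ and enters the final state.

Since $P$ stores only $i$, $w_i$ and its position, it has $O(d^2)$ states. The small automaton is $A'_s=P[s]$, with $O(dr^2\kappa+d^2)$ states.

The large automaton $B'$ generates exactly the distribution of $P$, but postpones the choice of $i$. After a path of $R$ states, it stores all the data bits in a *table*, which it pads with zeros when the second phase ends. In the third phase it emits uniform bits, each time keeping the corresponding half of the table. When one entry remains, it emits that entry. Hence $2^d\le|B'|\le R+2^{d+2}$.

We mark $A'_s$ and $B'$. The type of a state is its phase together with its position in that phase, so $\ell=R+2d+\log d$. In both automata the type is the same function of the emitted prefix.

## 4 Analysis

We first record how imitation is used. Asymptotic notation refers to $\kappa\to\infty$.

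**Lemma 3.** *Assume LPN($T$). Let $(A_s)$ imitate $D$ with error η, using a sampler of size at most $T^{1/4}$. Let $N\le T^{1/4}$ and $N\eta=o(1)$. Let $F$ be a randomized circuit of size at most $T^{1/2}$ that reads $N$ strings. For large κ there is an $s$ such that*

$$\Pr[F\text{ accepts a sample from }A_s]\ \ge\ \Pr[F\text{ accepts a sample from }D]-1/9.$$

*Proof.* Feed $F$ with $N$ copies of the sampler. Replace each biased coin by a comparison of $\lceil\log T\rceil$ fair bits with a constant. This changes acceptance probabilities by $o(1)$ and gives a circuit of size $O(T^{1/2}\log T)\le T$. By the assumption, the left side averaged over $s$ is at least the acceptance probability on $D$ minus $1/10+N\eta+o(1)$. ∎

### 4.1 The Gap in the Number of States

The next two lemmas concern the automata of Section 3.2.

**Lemma 4.** *The family $(A_s)$ imitates $D^B$ with error 0. The sampler uses one example and has size $2^{O(d)}+\operatorname{poly}(\kappa)$.*

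*Proof.* It suffices to treat the automata before marking. Since $\sum_j\lambda_j<1/2$, the ratio $P_+(y)/P_-(y)$ lies in $[1/e,e]$. Therefore $Q_\chi=(3P_\chi-P_{-\chi})/2$ is a probability distribution. It satisfies

$$\tfrac34Q_\chi+\tfrac14Q_{-\chi}=P_\chi,\qquad \tfrac12(Q_++Q_-)=\tfrac12(P_++P_-).$$

Given $(x,b)$, the sampler outputs $x$ followed by a string from $Q_{(-1)^b}$. The first identity handles $s$-examples and the second handles null examples. ∎

**Lemma 5.** *The automaton $B$ is strongly $2^{-2d-5}\ell^{-3}$-distinguishable. Every PDFA $H$ with $\mathrm{TV}(D^B,D^H)\le2^{-d-10}$ has more than $2^{d-1}$ states.*

*Proof.* For distinct $y,y'\in\{\pm1\}^t$ with $t\le d$, the numbers $z(y),z(y')$ lie in $[-1/4,1/4]$ and differ by at least $2^{-t-1}$. On that interval the derivative of tanh is at least 0.9, so (2) gives

$$|\pi(y)-\pi(y')|\ge\lambda_{t+1}2^{-t-3}\ge2^{-2d-4}.$$

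The one-letter string $+1$ has probability $C\pi(y)$ from state $y$, where $C\ge\ell^{-3}/2$ depends only on $t$. This separates states of equal type, and marking separates the rest.

For $t=d$, the values $\pi(y)$ are at least $g=2^{-d-5}$ apart. Suppose $|H|\le2^{d-1}$. For $v=xy$ with $|x|=\kappa$ and $|y|=d$, put

$$\pi'(v)=\frac{D^H(v+)}{D^H(v+)+D^H(v-)},\qquad m(v)=D^B(v+)+D^B(v-).$$

When its denominator is positive, $\pi'(v)$ depends only on the state of $H$ reached by $v$. Otherwise we set $\pi'(v)=0$, which is more than $g/2$ from every $\pi(y)$. The ratio belonging to one state is at distance less than $g/2$ from at most one $\pi(y)$. So for each $x$, at least half of the strings $y$ satisfy $|\pi(y)-\pi'(xy)|\ge g/2$.

Write $E=D^B-D^H$. Then

$$m(v)\,|\pi(y)-\pi'(v)|=\big|(1-\pi'(v))E(v+)-\pi'(v)E(v-)\big|\le|E(v+)|+|E(v-)|.$$

Also $m(v)\ge\frac12 2^{-\kappa-d}\prod_{j\le d}(1-\lambda_j)\ge\frac38 2^{-\kappa-d}$. Summing over $v$ gives $\mathrm{TV}(D^B,D^H)\ge3g/64>2^{-d-10}$. ∎

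**Theorem 6.** *Assume LPN($T$). For every μ-free learner there is $c>0$ such that the following holds for all large κ. There are an acyclic target with at most $3\kappa$ states, valid inputs $n=T^{\Theta(1)}$ and $L\le2\kappa$, an accuracy $\epsilon=T^{-\Theta(1)}$, and a sample size for which the learner outputs at least $T^c$ states with probability at least 3/4.*

*Proof.* Let $d=\lceil c\log T\rceil+1$, with $c\le1/4$ to be chosen. Then $|A_s|\le3\kappa$ and $\kappa=2^{o(d)}$. Take $n=|B|$, $L=\ell$ and $\epsilon=2^{-d-10}$. These are valid for $B$ and for every $A_s$.

Let $N$ be the least integer satisfying (1) for $B$, with the distinguishability given by Lemma 5. On $N$ strings from $B$, the learner outputs more than $2^{d-1}\ge T^c$ states with probability at least 9/10.

Let $F$ run the learner and test for this event. The number $N$, the size of $F$ and the size of the sampler are all $2^{O(d)}$, with a constant depending only on the learner. For small enough $c$, Lemmas 3 and 4 apply, and $9/10-1/9>3/4$. ∎

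The classical PAC-learners for PDFA can be formulated with statistical queries [2]. In the statistical query version of Definition 1, the learner receives the number $N$ in place of a sample. It may ask for the expectations of $N$ adaptively chosen functions $\phi:\Sigma^\star\to[0,1]$, each answered to within $1/N$. When (1) holds, it must succeed for every such oracle. We place no limit on its running time.

**Theorem 7.** *For statistical query learners, the conclusion of Theorem 6 holds with $T=2^\kappa$, for some oracle, with no hardness assumption.*

*Proof.* We use the Fourier argument of [5]. Choose the parameters as above, with $c$ so small that $N^3\le2^{\kappa/2}$. For a query φ, let $f(x,b)\in[0,1]$ be its expectation on the output of the sampler given $(x,b)$. The density of an $s$-example with respect to a null example is $1+\frac12(-1)^{b+\langle s,x\rangle}$. Hence

$$\mathbb E_{A_s}\phi-\mathbb E_B\phi=\tfrac12\,\mathbb E_{x,b}\big[f(x,b)(-1)^{b+\langle s,x\rangle}\big].$$

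By Parseval's identity, this exceeds $1/N$ in absolute value for at most $N^2/4$ vectors $s$.

Run the learner with the exact answers for $B$. It outputs at least $T^c$ states with probability at least 9/10. For each outcome of its coins, all answers are admissible for $A_s$ except for at most $N^3/4$ vectors $s$. So for some $s$ they are all admissible with probability $1-o(1)$. The oracle for this $A_s$ gives the answer for $B$ when it is admissible, and the exact answer otherwise. ∎

### 4.2 The Gap in Terms of Distinguishability

In Theorem 6, most of the sample is spent on the small accuracy and distinguishability of $B$. To obtain the right exponent we need a large automaton whose other parameters are negligible. This is the purpose of private coins. The sampler below is the noisy parity encryption scheme of [12] with a repetition code. What we use is that a small PDFA can both generate and decrypt its ciphertexts.

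**Lemma 8.** *Let $P$ be an acyclic automaton with private coins that tosses at most $t$ of them in any run. Then $(P[s])$ imitates the distribution of $P$ with error $te^{-r/8}$. The sampler has size polynomial in $|P|$, $r$ and κ.*

*Proof.* The sampler runs $P$. At a coin state it tosses θ, takes $r$ fresh examples $(x_j,b_j)$, emits the pairs $(x_j,y_j)$ with $y_j=b_j\oplus\theta$, and moves to successor θ. On null examples the emitted bits are uniform and independent of θ, as in $P$.

On $s$-examples we have $z_j=\theta\oplus e_j$. Given $z_1,\dots,z_{j-1}$, the odds of $\theta=1$ are $3^\Delta$, so $z_j=1$ with probability (3). Moreover, $x_j$ is uniform and independent of $z_j$ and of the past. The emitted block thus has exactly the distribution produced by the gadget.

Consequently, if the sampler followed the majority of the $z_j$ in place of θ, it would generate $D^{P[s]}$ exactly. The two choices differ only if more than half of the $e_j$ equal 1. By Hoeffding's inequality, this has probability at most $e^{-r/8}$ for each toss. ∎

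The second part of the next lemma uses the standard entropy argument for random access codes [1].

**Lemma 9.** *The automaton $B'$ is strongly $\ell^{-3}$-distinguishable. If $4/d\le\epsilon\le1/6$, every PDFA $H$ with $\mathrm{TV}(D^{B'},D^H)\le\epsilon$ has at least $2^{(1-h(3\epsilon))d}$ states.*

*Proof.* Two distinct states of the same type hold tables of equal length that differ in some entry. From the first state, consider a string that ends the second phase as soon as possible, if it has not already ended, and then selects that entry and emits it. This takes at most one data bit, one flag and $\log d$ index bits. Its probability after marking is at least $\frac12\cdot\frac12\cdot d^{-2}\cdot d^{-1}\ge\ell^{-3}$. From the second state its probability is 0. Marking separates all other pairs.

Let $U$ be $D^{B'}$ conditioned on all flags being 0 and on the final state being reached. Then $\mathrm{TV}(U,D^{B'})\le1/d+1/\ell\le\epsilon/2$, so $\|U-D^H\|_1\le3\epsilon$. A string from $U$ has the form $v\,i\,w_i$, where $v$ is the output of the first two phases. The table $w$ is uniform in $\{0,1\}^d$, and $i$ is uniform and independent of $v$.

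Complete the transition function of $H$ arbitrarily on transitions of probability zero, and let $q$ be the state reached by $v$. Let $g(q,i)$ be a bit $b$ maximizing $D^H_q(i\,b)$. If $g(q,i)\ne w_i$, then

$$D^H(v\,i\,\overline{w_i})\ge D^H(v\,i\,w_i),\qquad U(v\,i\,\overline{w_i})=0.$$

These two strings then contribute at least $U(v\,i\,w_i)$ to $\|U-D^H\|_1$. Hence $\Pr_U[g(q,i)\ne w_i]\le3\epsilon$.

Let $\epsilon_i$ be this error probability for fixed $i$. Independence of the bits of $w$, Fano's inequality and concavity of $h$ give

$$\log|H|\ge I(w;q)\ge\sum_iI(w_i;q)\ge\sum_i\big(1-h(\epsilon_i)\big)\ge d\big(1-h(3\epsilon)\big).\qquad∎$$

It remains to make the small automaton distinguishable, at a scale just too fine for the sample to detect.

**Lemma 10.** *Let $A$ be a marked PDFA with ℓ types and $k$ states. Let $N\ge1$ and $\mu=1/(10\ell^3k\sqrt N)$. There is a strongly μ-distinguishable PDFA $\tilde A$ with the same graph such that samples of size $N$ from $A$ and $\tilde A$ are within TV distance $1/(10\ell)$.*

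*Proof.* Number the non-final states $1,\dots,k-1$. Add $\nu\mu$ to the stopping probability of state ν, and rescale its other probabilities proportionally. Since $k\mu\le\ell^{-3}/10$, all stopping probabilities now differ pairwise by at least μ.

At a non-final state, let $\alpha$ and $\tilde\alpha$ be the old and new stopping probabilities. The KL divergence of the new next-symbol distribution from the old one is at most

$$\frac{(\tilde\alpha-\alpha)^2}{\alpha(1-\alpha)}\le2\ell^3k^2\mu^2.$$

A sample makes at most $N\ell$ visits to non-final states. By the chain rule, its divergence is at most $2N\ell^4k^2\mu^2=1/(50\ell^2)$. Pinsker's inequality completes the proof. ∎

We can now prove the main theorem.

**Theorem 11.** *Assume LPN($T$). For every μ-free learner of exponent $a$ and every $\zeta\in(0,1)$, there is a constant $\epsilon>0$ such that the following holds for all large κ. There are $\mu=T^{-\Theta(1)}$, a strongly μ-distinguishable acyclic target with*

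$$O(\kappa\log^3T)=\mu^{-o(1)}$$

*states, valid inputs $n=\mu^{-2/a+o(1)}$ and $L=\mu^{-o(1)}$, and a sample size $N\le\mu^{-2}$, for which the learner outputs at least*

$$\mu^{-(2-\zeta)/a}$$

*states with probability at least 3/4.*

*Proof.* Choose $\epsilon\le1/6$ with $h(3\epsilon)\le\zeta/4$. Let $d$ be the largest power of two not exceeding $c\log T$, for a small constant $c$. Let $r$ be the least odd integer above $8\ln T$. Then $k=|A'_s|=O(\kappa\log^3T)$, and both $k$ and ℓ are $2^{o(d)}$.

Take $n=|B'|=2^{(1+o(1))d}$, $L=\ell$, and

$$N=\lceil n^a\,p(\log n,\ell,\ell^3,1/\epsilon)\rceil=2^{(a+o(1))d}.$$

By Lemma 9 and Definition 1, on $N$ strings from $B'$ the learner outputs at least $2^{(1-\zeta/4)d}$ states with probability at least 9/10.

By Lemma 8 and the third property of marking, $(A'_s)$ imitates $D^{B'}$ with error at most $(\log d)/T$. As in Theorem 6, Lemma 3 applies when $c$ is small enough. So for some $s$ the same event has probability at least $9/10-1/9$ on samples from $A'_s$.

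Our target is the automaton obtained from this $A'_s$ by Lemma 10. On it the event has probability at least $9/10-1/9-1/(10\ell)\ge3/4$. Finally,

$$1/\mu=10\ell^3k\sqrt N=2^{(a/2+o(1))d}.$$

Thus $N\le\mu^{-2}$, $n=\mu^{-2/a+o(1)}$, and $\mu^{-(2-\zeta)/a}=2^{(1-\zeta/2+o(1))d}\le2^{(1-\zeta/4)d}$. ∎

The same automata show that no separate efficient procedure can always confirm the states that a learner has found.

**Corollary 12.** *Assume LPN($T$). Let $F$ be a polynomial-time algorithm mapping samples to integers, such that $\Pr[F\le|A|]\ge9/10$ for every target $A$ and every sample size. For every constant $C$ there are PDFA with $M\to\infty$ states that have the following properties.*

1. *They are strongly $M^{-o(1)}$-distinguishable, and their strings have length $M^{o(1)}$.*
2. *Every PDFA within TV distance 1/30 of them has at least $\sqrt M$ states.*
3. *At every sample size up to $M^C$, the output of $F$ is at most $M^{o(1)}$ with probability at least 3/4.*

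*Proof.* Take $B'$ as in Theorem 11, with $c$ small in terms of $C$ and the running time of $F$. The first two properties follow from Lemma 9, since $h(1/10)<1/2$. Suppose $F$ exceeded $k=|A'_s|=M^{o(1)}$ with probability more than 1/4 on $B'$. By Lemma 3 it would do so with probability more than $1/4-1/9>1/10$ on some $A'_s$, a contradiction. ∎

## 5 A Matching Algorithm

We now show that the exponent in Theorem 11 is exact. The algorithm is a variant of streaming state merging [3], with the ground node of [10]. Its ingredients are standard, and it uses neither $n$ nor μ.

Split the sample into three parts of $K=\lfloor N/3\rfloor$ strings; if $K=0$, return a one-state automaton. Put

$$\beta=\frac{\epsilon^2}{4(L+1)},\qquad m_j=\max\Big\{1,\Big\lfloor\frac{\beta K}{4j(1+\ln K)}\Big\rfloor\Big\},\qquad\rho(m)=\sqrt{\frac{2\ln(1000K)}m}.$$

The graph $G$ starts with one node, whose multiset is the first part. Nodes are numbered from 1 in order of creation. Each missing edge out of node $j$ is a *candidate*, with an initially empty multiset of capacity $m_j$.

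Each string of the second part is traced through $G$. If it takes a missing edge, its remaining suffix is added to that candidate. When a candidate $u$ is full, we look for a node $v$ with

$$\mathrm{dist}(\hat S_u,\hat S_v)\le\rho(|S_u|)+\rho(|S_v|),$$

where $\hat S$ is the empirical distribution of the multiset $S$. If there is one, the edge is directed to it. Otherwise the edge is directed to a new node, which keeps $S_u$.

If the final graph has more than $N^{1/a}$ nodes, we return a one-state automaton. Otherwise we direct the missing edges to a ground node, which loops and emits $0,1,\xi$ with equal probabilities. For each other node $v$, we record the symbol following the first visit to $v$ in each string of the third part that reaches it. The probabilities at $v$ are estimated from these symbols by adding one to each count.

**Theorem 13.** *For every rational $a\ge1$, this algorithm is a μ-free learner of exponent $a$. More precisely, let the target be μ-distinguishable with $k$ states, let $L$ be valid, and let $\epsilon,\mu\le1$. There is $N_1=O(X\log^2X)$, where $X=k(L+1)/(\epsilon\mu)^2$, such that each of the following holds with probability at least 9/10.*

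1. *For any given $N$, the output has at most $1+\max\{k,N_1^{1/a}\}$ states.*
2. *If $N\ge\max\{N_1,k^a\}$, the output $H$ has at most $k+1$ states and $\mathrm{KL}(D^A,D^H)\le\epsilon^2$, where $A$ is the target.*

*Proof.* The running time is polynomial, since dist between empirical distributions involves only prefixes present in the data. Choose $N_1=O(X\log^2X)$ so that $\rho(m_k)<\mu/4$ for all $N\ge N_1$. If $N<N_1$, the first claim holds by construction. So let $N\ge N_1$. Then $m_k>200$, and hence $\beta K\ge800k$.

*The graph is correct.* The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that the empirical distribution function of $m$ independent points has uniform error above $t$ with probability at most $2e^{-2mt^2}$. Singletons and the sets $x\Sigma^\star$ are intervals in the lexicographic order. So $m$ independent strings from $D$ satisfy $\mathrm{dist}(\hat S,D)\le\rho(m)$, except with probability $1/(500K)$.

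Call $G$ *correct* if it is isomorphic to a subgraph of the target, with matching initial states. While $G$ is correct, each suffix added to a candidate has, given the past, the distribution of the corresponding target state. The capacity of a candidate is fixed at its creation. For the analysis, fill it with fictitious independent draws if the run ends or $G$ ceases to be correct first. At most $2K+3\le5K$ multisets are created. So with probability at least 99/100, each of them, when full, is within its radius ρ of its state's distribution.

Assume this event. A correct graph has at most $k$ nodes, so all radii compared are below $\mu/4$. By the triangle inequality, the test accepts exactly when $u$ and $v$ represent the same state. Thus $G$ stays correct, which proves the first claim. If also $N\ge k^a$, the graph is not discarded.

*Few strings leave the graph.* In a correct run, the number of strings of the second part that take a missing edge is at most $2\sum_{j\le k}m_j\le\beta K/2$. The probability that a random string takes a missing edge never increases during the run. If it exceeds β at the end, it exceeded β at every step. So the probability that the run is correct and ends with this value above β is at most

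$$\Pr[\mathrm{Bin}(K,\beta)\le\beta K/2]\le e^{-\beta K/8}<1/100.$$

*The divergence is small.* Fix a correct final graph that strings leave with probability at most β. By the chain rule, $\mathrm{KL}(D^A,D^H)$ is the expected sum of the next-symbol divergences along a string. Steps at the ground node contribute at most $\beta(L+1)\ln3\le\epsilon^2/2$.

For $Y\sim\mathrm{Bin}(t,\alpha)$ we have $\mathbb E[1/(Y+1)]\le1/((t+1)\alpha)$. With Jensen's inequality, this shows that the add-one estimate from $t$ observations of three possible symbols has expected divergence at most $\ln\frac{t+3}{t+1}\le\frac2{t+1}$.

Suppose node $v$ is reached with probability $\alpha_v$. Then $t\sim\mathrm{Bin}(K,\alpha_v)$, so its expected divergence is at most $2/(K\alpha_v)$. Its expected number of visits is at most $\alpha_v(L+1)$. The nodes of $G$ therefore contribute at most $2k(L+1)/K\le\epsilon^2/100$ in expectation. By Markov's inequality, they contribute more than $\epsilon^2/2$ with probability at most 1/50.

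The three failure probabilities add up to less than 1/10, which proves the second claim. Pinsker's inequality then gives the guarantee of Definition 1. ∎

For constant ε and targets with $k,L=\mu^{-o(1)}$, as in Theorem 11, the first claim bounds the output by $\mu^{-2/a-o(1)}$ states.

## 6 Conclusions

If noisy parity is hard, the guarantee of [8] that learned nodes represent distinct target states cannot be extended to all sample sizes by any efficient learner that knows neither μ nor a good bound on the number of states. It cannot be extended even up to a polynomial loss in that number. This is compatible with the parameter-free PAC-learner proposed there, but it limits how the output of such a learner may be read.

The case $a=1$ shows the effect most clearly. On one target with $\mu^{-o(1)}$ states, the algorithm of Section 5 outputs at least $\mu^{-2+\zeta}$ states at some sample size below $\mu^{-2}$. It outputs only $\mu^{-o(1)}$ states once the sample reaches $\mu^{-2-o(1)}$. Our bounds match in the exponent of μ for such small targets. The optimal joint dependence on μ and the size of the target remains open.
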